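# A Short Analysis of Streaming Spectral Embedding

Claude

*Autonomous unpublished manuscript*

***Abstract*—The streaming spectral clustering algorithm of Yoo, Huang, and Kasiviswanathan embeds each batch of data using a sketch of the stream. Their main theorem bounds the distance from this embedding to the one computed from the whole stream. We give an elementary proof that uses neither matrix perturbation theory nor a sketching guarantee, and that removes two of the three terms in the bound. The hypothesis of the theorem turns out to force the sketch size to be at least the data dimension, and such a sketch merely subtracts a multiple of the identity from the covariance matrix. A second short argument gives the same theorem under a weaker hypothesis, which allows small sketches.**

## I. Introduction

Spectral clustering represents data by a few leading singular vectors, which are expensive to maintain over a stream. Yoo *et al.* [7] compute them from a *Frequent Directions* sketch [5] with $\ell$ columns in $\mathbf{R}^m$. Their main result [7, Theorem 3.5] bounds the resulting embedding error, provided $\ell$ is large compared with a quantity involving the smallest eigenvalue gap of the data.

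The difficult part of that analysis is controlling how far the singular vectors rotate, and the required estimate is adapted from earlier work [4]. We show that under the stated hypothesis they do not rotate at all. Our contributions are as follows:

(a) We prove [7, Theorem 3.5], with a smaller right-hand side, using only the spectral theorem (Section III-A). This is our main proof.

(b) That proof reveals that the original hypothesis excludes $\ell<m$. We therefore also prove the bound under a hypothesis that involves only the leading gaps and has no factor $\sqrt m$ (Section III-B). This extension uses ideas from [1], [8], and its only external ingredient is Weyl's inequality.

## II. Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb I$ for the $m\times m$ identity. The relation $P\preceq Q$ means that $Q-P$ is positive semidefinite. Eigenvalues and singular values are listed from largest to smallest, and singular values are padded with zeros when necessary. The following classical fact is used only in Section III-B.

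*Theorem 2.1 (Weyl; see [3, Section 4.3]):* If $P,Q$ are symmetric and $0\preceq P-Q\preceq\eta\mathbb I$, then $0\le\lambda_i(P)-\lambda_i(Q)\le\eta$ for every $i$.

### A. The Streaming Embedding

Let $Y_1,Y_2,\dots$ be real matrices with $m\ge2$ rows. In [7] these are the degree-normalized batches, written $\tilde Y_s$. We need no property of the normalization. Fix integers $1\le\kappa<\ell$ with $\kappa\le m$. Starting from $B_0=0$, Algorithm StrmEmb of [7] performs these steps at time $s$:

1. Form $C_s=[B_{s-1},Y_s]$, and let $\delta_s$ be its $\ell$th squared singular value.
2. Obtain $B_s\in\mathbf R^{m\times\ell}$ by keeping the left singular vectors of $C_s$ and replacing each squared singular value $x$ by $\max(x-\delta_s,0)$.

Fix a time $t$ and let $Y_{[t]}=[Y_1,\dots,Y_t]$. Denote the singular values and left singular vectors of $Y_{[t]}$ by $\sigma_i,\mathbf u_i$, and those of $C_t$ by $\tilde\sigma_i,\tilde{\mathbf u}_i$. Put $\breve\sigma_i=(\tilde\sigma_i^2-\tilde\sigma_\ell^2)^{1/2}$ for $i\le\kappa$. The exact embedding $V_t$ and the streaming embedding $\breve V_t$ have $i$th columns

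$$Y_t^\top\mathbf u_i/\sigma_i\qquad\text{and}\qquad Y_t^\top\tilde{\mathbf u}_i/\tilde\sigma_i\qquad(1\le i\le\kappa).$$

As in [7], singular values that appear in denominators are assumed to be nonzero.

Let $A=Y_{[t]}Y_{[t]}^\top$, with eigenvalues $\lambda_i=\sigma_i^2$ for $1\le i\le m$. Define

$$L=\min_{i\ne j}|\lambda_i-\lambda_j|,\qquad T=\sum_{j>\kappa}\lambda_j,\qquad \Delta=\frac{T}{\ell-\kappa}.$$

Thus $\lambda_1=\|Y_{[t]}\|^2$, and $T$ is the squared Frobenius error of the best rank-$\kappa$ approximation of $Y_{[t]}$.

### B. The Guarantee

In this notation, [7, Theorem 3.5] assumes that $L>0$ and

$$\ell\ \ge\ c\,\frac{\sqrt m\,\lambda_1T}{L^2},\tag{1}$$

and concludes that

$$\|V_t-\breve V_t\|_F\le\|Y_t\|_F\left(\frac{\sqrt2\,L}{\sigma_\kappa\sqrt{L+8\lambda_1}\,\sqrt[4]{L^2+16\lambda_1^2}}+\frac{\kappa\sqrt\Delta}{\breve\sigma_\kappa^2}+\sqrt\kappa\max_{i\le\kappa}\left|\frac1{\tilde\sigma_i}-\frac1{\breve\sigma_i}\right|\right).\tag{2}$$

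Two points are left implicit there.

**The Constant.** In [7], $c$ is hidden in $\Omega(\cdot)$ notation. We require only $c\sqrt m>1$. This covers $c=1$ in every dimension $m\ge 2$, and any fixed $c>0$ once $m>c^{-2}$.

**The Signs.** Singular vectors are defined only up to sign, and we orient them so that $\mathbf u_i^\top\tilde{\mathbf u}_i\ge0$. This does not affect distances between embedded points.

Section III-C shows why both points need attention.

## III. Theoretical Analysis

We begin with two consequences of the definitions. First, comparing the embeddings column by column gives

$$\|V_t-\breve V_t\|_F\le\sqrt\kappa\,\|Y_t\|\,\max_{i\le\kappa}\left\|\frac{\mathbf u_i}{\sigma_i}-\frac{\tilde{\mathbf u}_i}{\tilde\sigma_i}\right\|.\tag{3}$$

Second, let $E_s=C_sC_s^\top-B_sB_s^\top$ be the loss at time $s$. Its eigenvalues are $\min(x,\delta_s)$, where $x$ runs over the eigenvalues of $C_sC_s^\top$. Summing $Y_sY_s^\top=C_sC_s^\top-B_{s-1}B_{s-1}^\top$ over $s\le t$ gives

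$$E:=A-C_tC_t^\top=\sum_{s<t}E_s.\tag{4}$$

We write $\delta=\sum_{s<t}\delta_s$.

### A. Proof of the Guarantee

*Proposition 3.1:* If $L>0$ and (1) holds with $c\sqrt m>1$, then $\ell\ge m$.

*Proof:* Suppose that $\ell\le m-1$. Then $\kappa\le m-2$, so $T\ge\lambda_{m-1}\ge L$. Adding the $m-1$ consecutive gaps gives $\lambda_1\ge(m-1)L$. Now (1) yields $\ell\ge c\sqrt m\,(m-1)>m-1$, a contradiction. ■

*Proposition 3.2:* If $\ell\ge m$, then $C_tC_t^\top=A-\delta\mathbb I$ and $0\le\delta\le\Delta$.

*Proof:* Every eigenvalue of $C_sC_s^\top$ is at least $\delta_s$. Hence $E_s=\delta_s\mathbb I$, and the identity follows from (4). If $\ell>m$, then $\delta=0$. If $\ell=m$, then $A-\delta\mathbb I\succeq0$ gives $\delta\le\lambda_m\le T/(m-\kappa)=\Delta$. ■

**Combining the Pieces.** Only the singular values remain to be compared.

*Theorem 3.3:* If $L>0$ and (1) holds with $c\sqrt m>1$, then

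$$\|V_t-\breve V_t\|_F\le\|Y_t\|\,\frac{\sqrt{\kappa\Delta}}{\tilde\sigma_\kappa^2}.\tag{5}$$

In particular, (2) holds, even with its first and third terms deleted.

*Proof:* By the two propositions, $C_tC_t^\top=A-\delta\mathbb I$ with $0\le\delta\le\Delta$. The eigenvalues of $A$ are distinct, so $\tilde{\mathbf u}_i=\mathbf u_i$. Also $\sigma_i^2=\tilde\sigma_i^2+\delta$, so $\tilde\sigma_i\le\sigma_i\le\tilde\sigma_i+\sqrt\Delta$. For $i\le\kappa$ we obtain

$$\left\|\frac{\mathbf u_i}{\sigma_i}-\frac{\tilde{\mathbf u}_i}{\tilde\sigma_i}\right\|=\frac{\sigma_i-\tilde\sigma_i}{\sigma_i\tilde\sigma_i}\le\frac{\sqrt\Delta}{\tilde\sigma_\kappa^2},$$

and (3) gives (5). Since $\|Y_t\|\le\|Y_t\|_F$, $\sqrt\kappa\le\kappa$, and $\breve\sigma_\kappa\le\tilde\sigma_\kappa$, the right side of (5) is at most the contribution of the middle term to (2). ■

This completes the proof of [7, Theorem 3.5].

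### B. Extension to Small Sketches

The experiments in [7] use $\ell=\sqrt m$, which Proposition 3.1 places outside hypothesis (1). The cause is that $L$ includes gaps between eigenvalues that the embedding never uses. In this subsection we assume only

$$\kappa<\ell\le m\qquad\text{and}\qquad g:=\min_{i\le\kappa}(\lambda_i-\lambda_{i+1})>0.$$

The remaining eigenvalues may coincide or vanish. We first prove the covariance bound for Frequent Directions in the batched form that we need.

*Proposition 3.4 (after Ghashami et al. [1]):* $0\preceq E\preceq\Delta\mathbb I$.

*Proof:* The eigenvalues of $E_s$ lie in $[0,\delta_s]$, and at least $\ell$ of them equal $\delta_s$. By (4), $0\preceq E\preceq\delta\mathbb I$ and $\operatorname{tr}E\ge\ell\delta$. Using $E\preceq\delta\mathbb I$ for $j\le\kappa$ and $E\preceq A$ for $j>\kappa$, we get

$$\ell\delta\le\operatorname{tr}E=\sum_{j=1}^m\mathbf u_j^\top E\mathbf u_j\le\kappa\delta+T.$$

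Hence $\delta\le\Delta$. ■

The next estimate handles the change of direction and the change of scale together.

*Proposition 3.5:* Let $\varepsilon=\Delta/g$. For every $i\le\kappa$, we have $\tilde\sigma_i\le\sigma_i$ and

$$\left\|\frac{\mathbf u_i}{\sigma_i}-\frac{\tilde{\mathbf u}_i}{\tilde\sigma_i}\right\|\le\frac{\sqrt2\,\varepsilon}{\tilde\sigma_i}.$$

*Proof:* By Proposition 3.4 and Theorem 2.1, the number $\mu=\sigma_i^2-\tilde\sigma_i^2$ and all eigenvalues of $E$ lie in $[0,\Delta]$. Thus $\tilde\sigma_i\le\sigma_i$ and $\|E-\mu\mathbb I\|\le\Delta$.

Write $\tilde{\mathbf u}_i=a\mathbf u_i+\mathbf w$ with $\mathbf w\perp\mathbf u_i$ and $0\le a\le1$. Every other eigenvalue of $A$ is at distance at least $g$ from $\lambda_i$, so

$$g\|\mathbf w\|\le\|(A-\lambda_i\mathbb I)\tilde{\mathbf u}_i\|=\|(E-\mu\mathbb I)\tilde{\mathbf u}_i\|\le\Delta.$$

Together with the triangle inequality, this gives $1-a\le\|\mathbf w\|\le\varepsilon$.

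Let $r=\tilde\sigma_i/\sigma_i$. Since $\lambda_i\ge g$, we have $1-r\le1-r^2=\mu/\lambda_i\le\varepsilon$. Both $a$ and $r$ therefore lie in $[1-\varepsilon,1]$, and

$$\|\tilde{\mathbf u}_i-r\mathbf u_i\|^2=(a-r)^2+\|\mathbf w\|^2\le2\varepsilon^2.$$

Take square roots and divide by $\tilde\sigma_i$. ■

*Theorem 3.6:* If $\kappa<\ell\le m$ and $g>0$, then

$$\|V_t-\breve V_t\|_F\le\|Y_t\|\,\frac{\sqrt{2\kappa}\,\Delta}{g\,\tilde\sigma_\kappa}.\tag{6}$$

If moreover

$$\ell\ge4\lambda_\kappa T/g^2,\tag{7}$$

then $\|V_t-\breve V_t\|_F\le\|Y_t\|\,\kappa\sqrt\Delta/\tilde\sigma_\kappa^2$. In particular, (2) holds with its first and third terms deleted.

*Proof:* Proposition 3.5 and (3) give (6). The positive integers $\kappa$ and $\ell-\kappa$ sum to $\ell$, so their product is at least $\ell/2$. Under (7),

$$\left(\frac{\sqrt{2\kappa}\,\Delta}{g\,\tilde\sigma_\kappa}\right)^2=\frac{\kappa^2\Delta}{\tilde\sigma_\kappa^4}\cdot\frac{2\tilde\sigma_\kappa^2T}{\kappa(\ell-\kappa)g^2}\le\frac{\kappa^2\Delta}{\tilde\sigma_\kappa^4}\cdot\frac{4\lambda_\kappa T}{\ell g^2}\le\frac{\kappa^2\Delta}{\tilde\sigma_\kappa^4}.\qquad■$$

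Since $g\ge L$ and $\lambda_\kappa\le\lambda_1$, condition (1) implies (7) whenever $c\sqrt m\ge4$. This remains true if the minimum defining $L$ is restricted to the top $\kappa+1$ eigenvalues.

### C. Examples

**Small Sketches.** If $\kappa=1$ and $T\le\lambda_1/2$, then $g\ge\lambda_1/2$. Condition (7) then holds with $\ell=8$, however large $m$ is.

**Signs Must Be Matched.** Take $m=\ell=2$, $\kappa=t=1$, and $Y_1=(1,0)^\top$. Then $L=1$ and $T=0$, so (1) holds for every $c$. With $\tilde{\mathbf u}_1=-\mathbf u_1$, the left side of (2) would be $2$, while the right side is $\sqrt2/(3\sqrt[4]{17})<1$.

**The Constant Cannot Be Arbitrary.** For general input matrices, some lower bound on $c$ is needed. Take $m=4$, $\ell=3$, $\kappa=1$, and $t=2$, with $Y_1Y_1^\top=\operatorname{diag}(100,3,2,0)$ and $Y_2=(0,0,0,\sqrt{99})^\top$. Then

$$A=\operatorname{diag}(100,3,2,99),\qquad C_2C_2^\top=\operatorname{diag}(98,1,0,99).$$

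Here $L=1$, $T=104$, and $\breve\sigma_1^2=98$. Condition (1) holds with $c=10^{-4}$, but the left side of (2) is $1$ and the right side is less than $3/4$.

## IV. Discussions

We now compare our arguments with the closest earlier work.

**The Original Analysis.** Yoo *et al.* [7] separate the error into a singular vector part and a singular value part. They bound the first by a proposition modified from Huang *et al.* [4], whose proof they omit. For the second they combine Liberty's analysis [5], Weyl's inequality, and a further covariance estimate from [4]. Our inequality (3) is a variant of their opening step, but Section III-A needs none of these other ingredients. We are not aware of another proof of their theorem, or of an earlier observation that its hypothesis forces $\ell\ge m$.

**Matrix Sketching.** Frequent Directions is due to Liberty [5], and the telescoping identity (4) is standard in its analysis. Bounds in terms of the tail $T$ are due to Ghashami and Phillips [2] and Ghashami *et al.* [1]. Proposition 3.4 is the argument of [1, Section 2.1] applied to batches.

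**Eigenvector Perturbation.** The residual estimate for $\|\mathbf w\|$ in Proposition 3.5 follows the proof of the Davis–Kahan variant of Yu *et al.* [8]. We save a factor of two because $E$ is positive semidefinite. Combining [8] and [1] with Weyl's inequality would give (6) up to a constant, and we claim no new technique for that inequality. What Section III-B adds is that, under (7), the middle term of (2) absorbs the entire error.

**Sketched Anomaly Scores.** Sharan *et al.* [6] use covariance sketches with the theorems of Weyl and Wedin to approximate rank-$\kappa$ leverage scores, which in our setting are the squared row norms of $V_t$. They already obtain sketch sizes independent of the dimension, and need only the gap at $\kappa$. Inequality (2) compares individual coordinates, which is why Theorem 3.6 uses all $\kappa$ leading gaps.

## V. Conclusion

Under the hypothesis of [7, Theorem 3.5], sketching shifts the covariance matrix by a multiple of the identity, and the theorem reduces to a scalar inequality. For smaller sketches, a trace estimate and a residual estimate give the same guarantee once $\ell\ge4\lambda_\kappa T/g^2$. As in [7], these results concern the embedding of the normalized stream, and do not bound the errors from degree approximation or from the final K-means step.
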